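\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\lr}{\le_{\mathrm{lr}}}

\title{Monotonicity of diagnostic inference with Ranked Nodes Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a conditional probability table generated with the ranked nodes method can be read backwards, so that a higher observed state of the child node is always evidence for a higher state of a parent node. If all nodes have $m$ states and the other parents are observed, this holds for all parameter values with the weight expressions WMEAN and MIXMINMAX. With WMEAN, one additional child state is enough to destroy the guarantee. With WMIN and WMAX, the variance needed to exclude failures is asymptotic to $1/m$. If the other parents are unobserved, the sharp variance thresholds, uniform over the numbers of states, are approximately $0.116$ for WMEAN and $0.568$ for the other three expressions. It is also shown that the finite sampling used by the method can reverse explaining away.
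\end{abstract}

\section{Introduction}

A Bayesian network (BN) represents a joint distribution by a directed acyclic graph and a conditional probability table (CPT) for each node. The table gives the distribution of a child node for every combination of states of its parent nodes. Although it is specified from the parents to the child, it is often used in the opposite direction. In such diagnostic inference, the child is observed and beliefs about the parents are updated.

When data are scarce, CPTs are generated from a few parameters supplied by an expert. For ordinal nodes, a common tool is the ranked nodes method (RNM) of Fenton \textit{et al.} \cite{fenton}, available in the AgenaRisk software. The expert selects one of four weight expressions, its weights, and a variance. The resulting table expresses the judgment that higher parent states favor higher child states.

Laitila and Virtanen have studied the theoretical basis of RNM \cite{lv20}, its use with continuous scales \cite{lv16,lv22a}, and the elicitation of its parameters \cite{lv22b}. A recent empirical comparison is found in \cite{perkusich}. The closest work to the present one is \cite{source}. It shows that when all nodes have $m$ states, the means behind any one conditional distribution span an interval of length $1/m$, and it deduces that the two most probable child states are adjacent. Concerning backward reasoning, Noguchi \textit{et al.} \cite{noguchi} establish for the weighted mean an anti-correlation property that gives explaining away in cases where noisy-OR does not.

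This paper asks whether the judgment built into an RNM table survives inversion: is a higher child state always evidence for a higher parent state? By a result of Milgrom \cite{milgrom}, this is so for every prior of the parent exactly when the table has a monotone likelihood ratio. Qualitative reasoning in BNs \cite{wellman} has commonly taken such inversion for granted, but Carter \cite{carter} points out that it is invalid for general non-binary tables. The question does not appear to have been studied for RNM. Classical preservation theorems do not settle it, because RNM averages over a finite grid and the resulting mixtures need not be log-concave. Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\centering
\caption{Variances $\sigma^2$ for which diagnostic inference is monotone for all weights and all numbers of parents. The term $o(1)$ refers to $m\to\infty$.}\label{tab}
\medskip
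\begin{tabular}{lll}
\toprule
 & Other parents observed, & Other parents arbitrarily distributed,\\
 & all nodes with $m$ states & any numbers of states\\
\midrule
WMEAN & every $\sigma^2$ & $\sigma^2\ge v_1\approx0.116$\\
MIXMINMAX & every $\sigma^2$ & $\sigma^2\ge v_2\approx0.568$\\
WMIN, WMAX & $\sigma^2\ge(1+o(1))/m$ & $\sigma^2\ge v_2\approx0.568$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:rnm} describes RNM, and Section~\ref{sec:id} defines the monotonicity properties and derives an identity for testing them. Section~\ref{sec:pos} proves the guarantee for WMEAN and MIXMINMAX, which rests on the interval length found in \cite{source}. Section~\ref{sec:fine} shows that, for WMEAN, equal numbers of states mark the exact limit of this guarantee. Section~\ref{sec:wmin} treats WMIN and WMAX, Section~\ref{sec:unobs} unobserved parents, and Section~\ref{sec:away} explaining away. Section~\ref{sec:concl} concludes.

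\section{Ranked Nodes Method}\label{sec:rnm}

Let the parents $X_1,\dots,X_n$, $n\ge2$, have states $1,\dots,m$, and let the child $X_C$ have states $1,\dots,M$, where $m,M\ge2$. The child state $k$ is associated with the state interval $I_k=[\frac{k-1}{M},\frac kM]$.

For a sample size $s\ge3$, let $U_1,\dots,U_n$ be independent and uniform on $\{0,\frac1{s-1},\dots,1\}$. The AgenaRisk default is $s=5$ \cite{source}. The limit $s=\infty$, in which the $U_i$ are uniform on $[0,1]$, is also allowed. For parent states $x=(x_1,\dots,x_n)$, put
\[
Z_i=\frac{x_i-1+U_i}{m},\qquad \mu=f(Z_1,\dots,Z_n),
\]
where the weight expression $f$ is one of
\begin{align*}
\mathrm{WMEAN}(z)&=\sum_iw_iz_i, && w_i\ge0,\ \sum_i w_i=1,\\
\mathrm{WMIN}(z)&=\min_i\frac{w_iz_i+\sum_{j\ne i}z_j}{w_i+n-1}, && w_i\ge1,\\
\mathrm{WMAX}(z)&=\max_i\frac{w_iz_i+\sum_{j\ne i}z_j}{w_i+n-1}, && w_i\ge1,\\
\mathrm{MIXMINMAX}(z)&=w\min_iz_i+(1-w)\max_iz_i, && 0\le w\le1.
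\end{align*}
For $u\in\mathbb R$, let $g(y|u)$ be the density of $N(u,\sigma^2)$ truncated to $[0,1]$. RNM generates the table
\begin{equation}\label{eq:table}
P(k|x)=\E\,p_k(\mu),\qquad p_k(u)=\int_{I_k}g(y|u)\,dy .
\end{equation}
All entries are positive and continuous in the weights and in $\sigma^2>0$.

Each expression is nondecreasing and satisfies $f(z_1+t,\dots,z_n+t)=f(z)+t$. Thus, for fixed $x$, the variable $\mu$ lies in a subinterval of $[0,1]$ of length $1/m$ \cite[Lemma 1]{source}. The reflection $u\mapsto1-u$ reverses all scales. It preserves WMEAN, exchanges WMIN with WMAX, and replaces $w$ by $1-w$ in MIXMINMAX.

Let $e(u)$ be the mean of $g(\cdot|u)$. This function is increasing, and $e(0)=1-e(1)$. With $\varphi$ and $\Phi$ denoting the standard normal density and distribution function,
\begin{equation}\label{eq:e1}
e(1)=1-\sigma\,\frac{\varphi(0)-\varphi(1/\sigma)}{\Phi(1/\sigma)-1/2}.
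\end{equation}
As $\sigma$ grows from $0$ to $\infty$, the density $g(\cdot|1)$ decreases in the likelihood ratio order, and $e(1)$ decreases continuously from $1$ to $1/2$.

\section{Diagnostic monotonicity and an identity for testing it}\label{sec:id}

A table is called \emph{diagnostically monotone} (DM) if
\begin{equation}\label{eq:dm}
P(k|x')/P(k|x)\quad\text{is nondecreasing in }k
\end{equation}
whenever $x'$ is obtained from $x$ by raising one parent $X_i$ by one state. Equivalently, when the other parents are observed, the posterior of $X_i$ increases stochastically with the observed child state for every prior of $X_i$ \cite{milgrom}. The table is \emph{robustly DM} if \eqref{eq:dm} remains true after the numerator and the denominator are averaged over any one distribution of the other parents. This describes unobserved parents that are a priori independent of $X_i$.

For random variables $\mu$ and $\mu'$, write $\mu\preceq\mu'$ if $\E p_k(\mu')/\E p_k(\mu)$ is nondecreasing in $k$. The relation is transitive and closed under limits in distribution. Its defining inequalities are linear in the law of $\mu$, so a mixture of laws preceding $\mu'$ also precedes $\mu'$.

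Write $T\lr T'$ for the likelihood ratio order, meaning that the ratio of the density of $T'$ to that of $T$, with respect to a common measure, is nondecreasing. The following standard facts are used \cite{karlin,shaked,saumard}.
\begin{itemize}
\item[(F1)] If $T\le c\le T'$ for a constant $c$, then $T\lr T'$. Nondecreasing maps preserve $\lr$.
\item[(F2)] Let $K(t,k)>0$, with $K(t',k)/K(t,k)$ nondecreasing in $k$ for $t<t'$. If $T\lr T'$, then $\E K(T',k)/\E K(T,k)$ is nondecreasing in $k$.
\item[(F3)] Convolutions of log-concave functions are log-concave. If $R$ has a log-concave density, then its survival function is log-concave and $t+R\lr t'+R$ for $t<t'$.
\item[(F4)] Let $h_0>0$. If $h_1/h_0$ is nondecreasing, or strictly decreasing, on a union of consecutive state intervals, then so is $\int_{I_k}h_1/\int_{I_k}h_0$ for the corresponding $k$.
\end{itemize}

Let now $\mu$ and $\Delta$ be bounded random variables. Put $\mu_t=\mu+t\Delta$ and $G(t,y)=\E g(y|\mu_t)$, and let $\E_*$ denote expectation after reweighting by $g(y|\mu_t)/G(t,y)$. From
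\begin{equation}\label{eq:score}
\sigma^2\partial_y\log g(y|u)=u-y,\qquad \sigma^2\partial_u\log g(y|u)=y-e(u)
\end{equation}
one obtains $\sigma^2\partial_y\log G=\E_*\mu_t-y$. Differentiation in $t$ gives
\begin{equation}\label{eq:id}
\sigma^4\,\partial_t\partial_y\log G=\E_*\Big[\Delta\big\{\sigma^2-(\mu_t-\E_*\mu_t)(e(\mu_t)-y)\big\}\Big].
\end{equation}
For a translation, $\Delta=1$, this becomes
\begin{equation}\label{eq:cov}
\sigma^4\,\partial_t\partial_y\log G=\sigma^2-\Cov_*\big(\mu_t,e(\mu_t)\big).
\end{equation}

\begin{lemma}\label{lem:general}
Let $\mu\le\mu'$, each confined to a subinterval of $[0,1]$ of length $D$. If $\sigma^2\ge D\,e(1)$, then $\mu\preceq\mu'$.
\end{lemma}
\begin{proof}
Take $\Delta=\mu'-\mu\ge0$. For $t,y\in[0,1]$, one has $|\mu_t-\E_*\mu_t|\le D$ and $|e(\mu_t)-y|\le e(1)$. Hence \eqref{eq:id} is nonnegative, and $G(1,y)/G(0,y)$ is nondecreasing in $y$. The claim follows from (F4).
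\end{proof}

The general idea that noise can strengthen a stochastic order appears, for other orders and other noise, in \cite{pomatto}.

\section{Diagnostic monotonicity with WMEAN and MIXMINMAX}\label{sec:pos}

This section establishes the following guarantee.

\begin{proposition}\label{prop:pos}
Let a table be generated with WMEAN or MIXMINMAX and any feasible weights. It is DM if at least one of the conditions
\[
M\le m,\qquad \sigma^2\ge\frac1{4m^2},\qquad s=\infty
\]
holds.
\end{proposition}

The first condition is the main one, since it permits every sample size and arbitrarily small variances. Two lemmas precede the proof.

\begin{lemma}\label{lem:slope}
The functions $\ell_k=\log p_k$ are concave on $\mathbb R$, and $0<e'\le1$. Moreover,
\begin{equation}\label{eq:slope}
\ell_k'(u)\le\ell_{k+1}'(v)\qquad\text{whenever } v\le u+1/M .
\end{equation}
\end{lemma}
\begin{proof}
The variance of a truncated normal distribution grows with the truncation interval. This is known, see, e.g., \cite{burdett,chen}, and a short proof is included. Let $Y$ be a normal variable truncated to $[a,b]$, with density $q$. Then
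\[
\partial_b\mathrm{Var}\,Y=q(b)\big[(b-\E Y)^2-\mathrm{Var}\,Y\big].
\]
The survival function $S$ of $b-Y$ is log-concave with $S(0)=1$, so $S(r+t)\le S(r)S(t)$ for $r,t\ge0$. Integration over $r$ and $t$ gives $\frac12\E(b-Y)^2\le(b-\E Y)^2$. Hence the derivative is nonnegative. The endpoint $a$ is handled by reflection.

Let $V(u)$ be the variance of $g(\cdot|u)$, and let $e_k(u)$ and $V_k(u)$ be the mean and variance of $N(u,\sigma^2)$ truncated to $I_k$. By the above, $V_k\le V\le\sigma^2$. Equation~\eqref{eq:score} yields
\[
e'=V/\sigma^2\in(0,1],\qquad \sigma^2\ell_k'=e_k-e,\qquad \sigma^4\ell_k''=V_k-V\le0 .
\]
As $I_{k+1}=I_k+1/M$, one has $e_{k+1}(u+1/M)=e_k(u)+1/M$, whereas $e(u+1/M)\le e(u)+1/M$. Therefore $\ell_k'(u)\le\ell_{k+1}'(u+1/M)$, and concavity gives \eqref{eq:slope}.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $T\lr T'$ take values in an interval $J$. Let $R$ be independent of them and confined to an interval of length $D$, with $J+R\subset[0,1]$. Then $T+R\preceq T'+R$ under any one of the following conditions:
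\begin{itemize}
\item[(i)] $D\le1/M$;
\item[(ii)] $4\sigma^2\ge D\min\{D,\,2e(1)-1\}$;
\item[(iii)] $R$ has a log-concave density.
\end{itemize}
\end{lemma}
\begin{proof}
By (F2), it suffices to show that $t+R\preceq t'+R$ for $t<t'$ in $J$.

(i) The derivative $\partial_t\log\E p_k(t+R)$ is a weighted average of the numbers $\ell_k'(t+r)$ over the values $r$ of $R$. By \eqref{eq:slope}, every such number is at most every number $\ell_{k+1}'(t+r')$. The derivative is therefore nondecreasing in $k$, and integration from $t$ to $t'$ gives the claim.

(ii) The ranges of $t+R$ and $e(t+R)$ have lengths at most $D$ and $\min\{D,e(1)-e(0)\}$. A covariance is at most one quarter of the product of such lengths. Thus \eqref{eq:cov} is nonnegative, and (F4) applies. (This is the estimate commonly used for Gaussian convolutions of bounded variables, cf.\ \cite{bardet}.)

(iii) Case (i) with $R=0$ shows that $p_k(u)$ satisfies the hypothesis of (F2). The claim then follows from (F3).
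\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:pos}}

\medskip\noindent\textbf{WMEAN.}
Write $\mu=w_iZ_i+R$ with $R=\sum_{j\ne i}w_jZ_j$. By (F1), raising $X_i$ increases $w_iZ_i$ in the order $\lr$. The range of $R$ has length at most $1/m$. If $s=\infty$, then $R$ is constant or has a log-concave density. Lemma~\ref{lem:shift} thus applies under each of the three conditions.

\medskip\noindent\textbf{MIXMINMAX.}
Let $A$ and $B$ be the minimum and maximum of the $Z_j$ at $x$, and let $A'$ and $B'$ be those at $x'$. Write $U_j=Q(\xi_j)$, where the $\xi_j$ are independent and uniform on $[0,1]$ and $Q$ is the quantile function of $U_j$.

Suppose first that neither $x$ nor $x'$ has all coordinates equal. Then $A$ is determined by the parents in the lowest occupied state and $B$ by those in the highest. Hence $A$ and $B$ are independent, and so are $A'$ and $B'$. If $a$ parents occupy the lowest state, $A$ is a nondecreasing image of a variable with density $a(1-t)^{a-1}$ on $[0,1]$. Raising one parent leaves this group unchanged, reduces $a$ by one, or raises the lowest occupied state. In each case $A\lr A'$ by (F1). Likewise, the group in the highest state is unchanged, gains a member, or is replaced by one in a higher state, so $B\lr B'$. Taking the four variables independent, two applications of Lemma~\ref{lem:shift} give
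\begin{equation}\label{eq:two}
wA+(1-w)B\ \preceq\ wA'+(1-w)B\ \preceq\ wA'+(1-w)B' .
\end{equation}
Indeed, the summand held fixed has a range of length at most $1/m$, and for $s=\infty$ it is constant or has a log-concave density.

Suppose next that $x=(\alpha,\dots,\alpha)$. At $x'$, there are $n-1$ parents in state $\alpha$ and one in state $\alpha+1$, so $A'$ and $B'$ are independent. At $x$, condition on $\max_j\xi_j=v$. Then $B$ is a constant satisfying $B\le\alpha/m\le B'$. The conditional density of $\min_j\xi_j$ is proportional to $(v-t)^{n-2}$ on $[0,v]$ and vanishes elsewhere. Its ratio to $(1-t)^{n-2}$ is nonincreasing on $[0,1)$, so the conditional law of $A$ precedes the law of $A'$ in $\lr$. Hence \eqref{eq:two} holds for each conditional law, and mixing over $v$ gives the claim. The case in which $x'$ has all coordinates equal follows by reflection. \qed

\medskip
For WMEAN, the same proof covers parents with different numbers of states $m_i$, with $m=\min_im_i$.

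\section{Loss of monotonicity when the child node has more states}\label{sec:fine}

The condition $M\le m$ cannot be relaxed for WMEAN, whichever finite sample size is used.

\begin{proposition}\label{prop:fine}
Fix $n\ge3$ and a finite $s\ge3$. The WMEAN tables are DM for all weights and variances if and only if $M\le m$. If $M>m$, then for every sufficiently small variance some weights give a table that is not DM.
\end{proposition}

The proof uses a test based on a parent of small weight and a construction involving two other parents.

\begin{lemma}\label{lem:small}
Let $R\in[0,1]$ be independent of $Z_1$. Suppose that, for all small $\varepsilon>0$,
\[
\varepsilon Z_1+(1-\varepsilon)R\ \preceq\ \varepsilon(Z_1+1/m)+(1-\varepsilon)R .
\]
Then $\E p_k'(R)/\E p_k(R)$ is nondecreasing in $k$.
\end{lemma}
\begin{proof}
By Taylor's formula, the ratio of the two probabilities of state $k$ equals
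\[
1+\frac{\varepsilon}{m}\,\frac{\E p_k'(R)}{\E p_k(R)}+O(\varepsilon^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:atoms}
Let $M>m$, $3\le s<\infty$, $x_2=2$, and $x_3=1$. There is $\eta\in(0,1)$ such that two boundaries $i/M$ and $j/M$ lie strictly between the extreme values of $R=(1-\eta)Z_2+\eta Z_3$, where $i/M$ is an atom of $R$ and $j/M$ is not.
\end{lemma}
\begin{proof}
Put $r=s-1\ge2$ and $\theta=m/M<1$. After scaling by $m$, the boundaries are the multiples of $\theta$, and
\[
mR=(1-\eta)(1+U_2)+\eta U_3
\]
has the extreme values $1-\eta$ and $2-\eta$.

If $\theta\ne1/2$, some multiple $\beta$ of $\theta$ lies in $(1/2,1)$. Set $\eta=2r(1-\beta)/(2r-1)$. Then $0<\eta<2/3$ and
\[
\beta=1-\eta+\frac{\eta}{2r},\qquad 2\beta=2(1-\eta)+\frac\eta r .
\]
The two smallest atoms of $mR$ are $1-\eta$ and $1-\eta+\min\{\eta,1-\eta\}/r$. Since $\eta<2/3$, the boundary $\beta$ lies strictly between them. The boundary $2\beta$ is the atom given by $U_2=1$ and $U_3=1/r$, and it is not extreme.

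If $\theta=1/2$, take an irrational $\eta\in(0,1/2)$. The boundaries $1$ and $3/2$ lie in $(1-\eta,2-\eta)$. An atom is rational only when $1+U_2=U_3$, and it then equals $1$. Thus $1$ is an atom and $3/2$ is not.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:fine}}

\medskip
Sufficiency is part of Proposition~\ref{prop:pos}. Let $M>m$, take $R$, $i$, and $j$ from Lemma~\ref{lem:atoms}, and consider the weights $(\varepsilon,(1-\varepsilon)(1-\eta),(1-\varepsilon)\eta,0,\dots,0)$. For $l=0,\dots,M$, define
\[
q_l(u)=\sum_{k>l}p_k(u)=\frac{\Phi\big(\frac{1-u}\sigma\big)-\Phi\big(\frac{l/M-u}\sigma\big)}{\Phi\big(\frac{1-u}\sigma\big)-\Phi\big(\frac{-u}\sigma\big)},\qquad S_l=\E q_l(R),\qquad F_l=\E q_l'(R).
\]
Suppose that these tables are DM for all $\varepsilon$ at a given $\sigma$. The polygon through $(S_M,F_M),\dots,(S_0,F_0)$ runs from $(0,0)$ to $(1,0)$. Its successive slopes are $\E p_k'(R)/\E p_k(R)$ for $k=M,\dots,1$, so it is concave by Lemma~\ref{lem:small}. Consequently,
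\begin{equation}\label{eq:flux}
F_j\ge\min\{S_j,1-S_j\}\,F_i .
\end{equation}
The finitely many atoms of $R$ lie in $(0,1)$. For each of them, as $\sigma\to0$,
\[
q_l'(u)=(1+o(1))\,\frac1\sigma\,\varphi\Big(\frac{l/M-u}{\sigma}\Big)+o(1).
\]
Hence $F_i\to\infty$ and $F_j\to0$, while $S_j\to P(R>j/M)\in(0,1)$. This contradicts \eqref{eq:flux} for all sufficiently small $\sigma$. \qed

\section{Variance threshold for WMIN and WMAX}\label{sec:wmin}

With the remaining two expressions, monotonicity can fail even when all nodes have the same number of states.

\begin{proposition}\label{prop:wmin}
Let the weight expression be WMIN or WMAX, and fix $3\le s\le\infty$.
\begin{itemize}
\item[(a)] If $m\sigma^2\ge e(1)$, every table is DM.
\item[(b)] If $M=m$ and $m\sigma^2<e(1)-3/m$, some number of parents and some weights give a table that is not DM.
\item[(c)] If $M=m\ge3$ and $s$ is finite, then for every sufficiently small variance there is a table with two parents that is not DM.
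\end{itemize}
\end{proposition}

Part (a) applies whenever $\sigma^2\ge1/m$. Since $e(1)\to1$ as $\sigma\to0$, part (b) applies to all $\sigma^2\le\gamma/m$ when $\gamma<1$ is fixed and $m$ is large. The critical variance is thus $(1+o(1))/m$, which corresponds to a standard deviation of about $\sqrt m$ state intervals.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:wmin}}

\medskip
By reflection, it suffices to treat WMIN.

(a) Generate $\mu$ at $x$ and $\mu'$ at $x'$ from the same $U_j$. Then $\mu\le\mu'$, and Lemma~\ref{lem:general} applies with $D=1/m$.

(b) The hypothesis forces $m\ge4$. Since $e'\le1$, it also gives $m\sigma^2<e(1-1/m)-2/m$. Put $a=1-2/m$. By continuity, there is an irrational $c\in(a,a+1/m)$ such that
\begin{equation}\label{eq:c}
\sigma^2<(c-a)\big(e(c)-2/m\big).
\end{equation}
Suppose that all tables with this variance are DM. Place $N$ parents in state $m-1$, give them a common weight $w$, and let $Y$ be the minimum of their variables $Z_j$. Note that $P(Y=c)=0$ and $P(Y>c)>0$. Give the other $n-N$ parents weight $1$, and divide them between states $1$ and $m$ so that $\bar Z=n^{-1}\sum_{j=1}^nZ_j$ tends to $c$ in probability as $n\to\infty$. This is possible because $\frac1{2m}<c<1-\frac1{2m}$.

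For fixed $N$ and $n$, WMIN tends to $\min\{Y,\bar Z\}$ as $w\to\infty$. Raising one parent from state $1$ to state $2$ adds $h=1/(nm)$ to $\bar Z$. Therefore
\[
\frac{h^{-1}\,\E\big[p_k(\min\{Y,\bar Z+h\})-p_k(\min\{Y,\bar Z\})\big]}{\E\,p_k(\min\{Y,\bar Z\})}
\]
is nondecreasing in $k$. As $n\to\infty$, bounded convergence shows that this quantity tends to
\[
\frac{P(Y>c)\,p_k'(c)}{\E\,p_k(\min\{Y,c\})}.
\]
Cancel $P(Y>c)$ and let $N\to\infty$, so that $Y\to a$ in probability. It follows that $p_k'(c)/p_k(a)$ is nondecreasing in $k$.

On the other hand, by \eqref{eq:score}, the ratio $\partial_ug(y|c)/g(y|a)$ is a positive constant times
\[
(y-e(c))\exp\big(y(c-a)/\sigma^2\big).
\]
Its derivative in $y$ has the sign of $\sigma^2-(c-a)(e(c)-y)$, which is negative on $[0,2/m]$ by \eqref{eq:c}. Now (F4) gives $p_1'(c)/p_1(a)>p_2'(c)/p_2(a)$, a contradiction.

(c) With weights $(w,1)$ and $w\to\infty$, WMIN tends to $\mu=\min\{Z_1,(Z_1+Z_2)/2\}$. At $x=(m-1,m-1)$, this variable lies in $I_{m-1}$. It equals the lower endpoint with probability $1/s$ and the upper endpoint with probability $1/s^2$. At $x'=(m-1,m)$ it equals $Z_1$. As $\sigma\to0$, an atom on an interior boundary is split equally between the two adjacent states. The probabilities of the states $m-2$, $m-1$, and $m$ thus tend to
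\[
\Big(\frac1{2s},\ 1-\frac1{2s}-\frac1{2s^2},\ \frac1{2s^2}\Big)\ \text{at }x,\qquad
\Big(\frac1{2s},\ 1-\frac1s,\ \frac1{2s}\Big)\ \text{at }x'.
\]
The ratio in \eqref{eq:dm} decreases strictly from state $m-2$ to state $m-1$. The strict inequality persists for small $\sigma$ and then for large finite $w$. \qed

\medskip
For three-state nodes and $s=5$, the limiting distributions in (c) are $(0.10,0.88,0.02)$ and $(0.10,0.80,0.10)$. With $X_1$ observed as Medium, changing the observed child from Low to Medium \emph{lowers} the odds of High against Medium for $X_2$.

\section{Variance thresholds with unobserved parent nodes}\label{sec:unobs}

If the other parents are unobserved, $\mu$ is no longer confined to a short interval. Regarding \eqref{eq:e1} as a function of the variance, let $v_1$ and $v_2$ be the values of $\sigma^2$ that solve
\[
4\sigma^2=2e(1)-1\qquad\text{and}\qquad\sigma^2=e(1),
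\]
respectively. Each solution exists and is unique because $e(1)$ decreases continuously from $1$ to $1/2$. Numerically, $v_1\approx0.116$ and $v_2\approx0.568$.

\begin{proposition}\label{prop:unobs}
Fix $\sigma^2>0$, $3\le s\le\infty$, and a weight expression. The tables are robustly DM for all $n$, $m$, $M$, and all weights if and only if
\begin{itemize}
\item[(a)] $\sigma^2\ge v_1$, when the expression is WMEAN;
\item[(b)] $\sigma^2\ge v_2$, when the expression is WMIN, WMAX, or MIXMINMAX.
\end{itemize}
Below these thresholds, failures occur with $n=2$ for every sufficiently large $M=m$.
\end{proposition}

Since $e(1)>1/2$, the threshold $v_2$ exceeds $0.5$, the default upper bound for the variance in AgenaRisk \cite{source}. Both thresholds refer to the least favorable distribution of the other parents. For example, with WMEAN, $s=\infty$, and independent uniform priors on the other parents, Lemma~\ref{lem:shift}(iii) gives monotonicity at every variance.

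The guarantee extends along directed paths. Consider a polytree with positive CPTs, a directed path whose arcs lead to robustly DM tables, and any evidence off the path. The parts of the network attached to the path are disjoint subtrees. Given the evidence, the joint distribution of the path nodes is therefore proportional to a product of averaged tables and positive factors depending on one node each. Such factors do not affect the monotonicity of likelihood ratios. Repeated use of (F2) then shows that a higher state of the last node is evidence for a higher state of the first.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:unobs}}

\medskip
(a) After averaging over the other parents, $\mu=w_iZ_i+R$, where $R\in[0,1-w_i]$ is independent of $Z_i$. If $\sigma^2\ge v_1$, Lemma~\ref{lem:shift}(ii) applies with $D=1$.

Let $\sigma^2<v_1$ and $M=m$. Use the weights $(\varepsilon,1-\varepsilon)$, and let $X_2$ equal $1$ or $m$ with probability $1/2$ each. Then $R=Z_2$ is within $1/m$ of a variable $R_0$ that is uniform on $\{0,1\}$. At $t=0$, the covariance in \eqref{eq:cov} for $\mu=R$ converges, uniformly in $y$ as $m\to\infty$, to that for $\mu=R_0$. The latter is continuous in $y$. Since $g(\frac12|0)=g(\frac12|1)$, its value at $y=1/2$ is
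\[
\frac{e(1)-e(0)}4=\frac{2e(1)-1}4>\sigma^2 .
\]
Thus, for large $m$, the ratio $\partial_tG(0,y)/G(0,y)$ decreases strictly on a fixed neighborhood of $1/2$. For large $m$, this neighborhood also contains two consecutive state intervals. By (F4), $\E p_k'(R)/\E p_k(R)$ decreases strictly between them. Lemma~\ref{lem:small} shows that some $\varepsilon$ gives a table that is not robustly DM.

(b) Generate $\mu$ and $\mu'$ from the same states of the other parents and the same $U_j$. Then $\mu\le\mu'$. If $\sigma^2\ge v_2$, Lemma~\ref{lem:general} applies with $D=1$.

Let $\sigma^2<v_2$, that is, $\sigma^2<e(1)$. Take $M=m$ so large that both factors below are positive and
\begin{equation}\label{eq:large}
\sigma^2<(1-4/m)\big(e(1-2/m)-2/m\big).
\end{equation}
Consider $f(z)=\min\{z_1,z_2\}$. Let $X_2=m$ with probability $\pi>0$ and $X_2=1$ otherwise. Raise $X_1$ from $m-1$ to $m$, and put $\Delta=\mu'-\mu\ge0$.

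On the event $X_2=1$, one has $\Delta=0$ and $\mu_t\le1/m$. On the event $X_2=m$, one has $\mu_t\ge1-2/m$, and $\Delta>0$ with positive probability. The density $g$ is bounded above and away from zero on $[0,1]^2$. Hence, for small $\pi$, $\E_*\mu_t\le2/m$ for all $t,y\in[0,1]$. By \eqref{eq:large}, the term in braces in \eqref{eq:id} is then negative whenever $\Delta>0$ and $y\le2/m$. It follows that $G(1,y)/G(0,y)$ decreases strictly on $[0,2/m]$. By (F4), monotonicity fails between the child states $1$ and $2$.

The minimum is MIXMINMAX with $w=1$. It is also the limit of WMIN as $w_1=w_2\to\infty$, and the strict failure persists for large finite weights. WMAX follows by reflection. \qed

\section{Effect of finite sampling on explaining away}\label{sec:away}

Backward inference also couples the parents. Let $\mathbf 1_i$ be the $i$th unit vector. A table \emph{explains away} if
\begin{equation}\label{eq:away}
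P(k|x)\,P(k|x+\mathbf 1_i+\mathbf 1_j)\le P(k|x+\mathbf 1_i)\,P(k|x+\mathbf 1_j)
\end{equation}
for all $k$, all $i\ne j$, and all $x$ with $x_i,x_j<m$. This is the negative product synergy of \cite{henrion}. It means that, with the child and the remaining parents observed, a higher $X_i$ is evidence for a lower $X_j$ if the parents are a priori independent.

\begin{proposition}\label{prop:away}
Every WMEAN table with $n=2$ or $s=\infty$ explains away. For every $n\ge3$, finite $s\ge3$, and $M=m\ge3$, there is a WMEAN table that does not.
\end{proposition}

The first statement is in line with the anti-correlation result of \cite{noguchi}, and no novelty is claimed for the cases covered there. The second shows that the sampling step of RNM can destroy the property, even in tables that are DM by Proposition~\ref{prop:pos}.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:away}}

\medskip
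Put $R=\sum_{l\ne i,j}w_lZ_l$ and $K(t)=\E p_k(t+R)$. If $n=2$ or $s=\infty$, then $K$ is log-concave by Lemma~\ref{lem:slope} and (F3). Let $T$ and $T'$ be distributed as $w_iZ_i$ in the states $x_i$ and $x_i+1$. Define $S$ and $S'$ likewise for $j$, and take all four independent. Since $T\le T'$ and $S\le S'$, log-concavity gives
\[
K(T+S)K(T'+S')\le K(T'+S)K(T+S').
\]
The expectations of both sides factor, which yields \eqref{eq:away}.

For the second statement, use the weights $(\varepsilon,\varepsilon,1-2\varepsilon,0,\dots,0)$ with $0<\varepsilon<1/(3s-1)$. Let $x_3=k=m$, $x_1\in\{m-2,m-1\}$, and $x_2\in\{m-1,m\}$. With $d=x_1+x_2-2m$,
\[
m\mu-(m-1)=(1-2\varepsilon)U_3+\varepsilon(d+U_1+U_2).
\]
As $\sigma\to0$, $p_m(\mu)$ tends to $1$, $1/2$, or $0$ according to whether this quantity is positive, zero, or negative. It is positive whenever $U_3>0$. Given $U_3=0$, the mean of the limit is $0$ for $d=-3$, $1/(2s^2)$ for $d=-2$, and, by symmetry, $1/2$ for $d=-1$. After multiplication by $s^2$, the left and right sides of \eqref{eq:away} therefore tend to
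\[
(s-1)^2+\frac{s-1}{2}\qquad\text{and}\qquad(s-1)^2+\frac{s-1}{s^2}+\frac1{4s^4}.
\]
The first is larger for $s\ge3$, so \eqref{eq:away} fails for small $\sigma$. \qed

\medskip
For $s=5$ and weights $(0.05,0.05,0.9)$, the limiting comparison is $0.8\cdot0.9>0.804^2$.

\section{Conclusion}\label{sec:concl}

This paper determined when RNM tables support monotone diagnostic inference. With equal numbers of states and the other parents observed, WMEAN and MIXMINMAX always do so, whereas a guarantee for WMIN and WMAX requires a variance asymptotic to $1/m$. For unobserved parents, the exact variance threshold was found for each expression. Two of the failures, those in Propositions~\ref{prop:fine} and~\ref{prop:away}, are caused by finite sampling and vanish when \eqref{eq:table} is evaluated with $s=\infty$. Those in Propositions~\ref{prop:wmin}(b) and~\ref{prop:unobs} remain.

The thresholds are worst-case statements, and the counterexamples for WMIN and WMAX use large weights. It remains open how the thresholds change when the weights are bounded. The exact set of values $M>m$ for which MIXMINMAX and two-parent WMEAN stay monotone at every variance is also not determined here.

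\end{document}
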